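# TWO-SIDED TRUST REGION SUBPROBLEMS AND MULTISTAGE QUADRATIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the tractability of the two-sided, possibly indefinite, trust region subproblem extends when it is the last move of a zero-sum quadratic game whose other moves are unconstrained. If the trust region is bounded and all value functions are finite, a concave dual program on an interval gives the value in polynomial time, for any number of stages. Suppose instead that the constraint is definite with only a lower bound, and that the unconstrained game is strictly convex–concave. Then testing the value, to a tolerance given in binary, is polynomial for up to four stages, NP-complete for each fixed number of stages from five on, and PSPACE-complete in general. The hard instances have the single constraint $y^ty\ge1$. Both lower bounds carry over to indefinite constraints, even with one negative eigenvalue and two finite bounds.

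The main tool is an exact description of the value functions by convex bodies. It shows that the games with constraint $y^ty\ge 1$ are hard although they remain implicitly convex at every stage.

**Key words.** trust region subproblems, two-sided and indefinite constraints, quadratic games, hidden convexity, computational complexity

**AMS subject classifications.** 90C20, 90C47, 90C60, 68Q17

## 1. Introduction

Minimizing a quadratic function subject to one quadratic constraint is among the few nonconvex problems that can be solved globally. Stern and Wolkowicz [21] studied it in the form

$$(P)\qquad \min\ \{\,y^tBy-2\psi^ty:\ y\in F\,\},\qquad F=\{y\in\Re^n:\ \beta\le y^tCy\le\alpha\},$$

where $B$ and $C$ are symmetric and $-\infty\le\beta\le\alpha\le\infty$. This extends the classical trust region subproblem by admitting a lower bound and an indefinite $C$. In the *regular case*, where $B-\lambda C\succ0$ for some $\lambda$, they obtained the optimal value by maximizing a concave function of $\lambda$ over an interval. They concluded that $(P)$ is an implicit convex program. Related and later work supports the view that the two extensions do not affect tractability; see, e.g., [16], [6], [19], [22].

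Trust region subproblems also occur inside minimax problems. In robust control, a player with a bounded norm can be handled with one scalar multiplier [20], even over many stages; see [15, §2]. Without alternation, any fixed number of quadratic constraints can be treated in polynomial time [3], [11], [7]. Basu and Zell [5] raised the question of efficient quantifier elimination for such systems. Multilevel programs are hard in general, but the reductions in [13] and [8] use a growing number of constraints, and those in [8] also use polynomials of higher degree.

In this paper we ask which regions $F$ stay tractable under alternation. Throughout, $C$ is nonsingular and $F$ is neither empty nor all of $\Re^n$. Given a quadratic function $f(y,x_2,\dots,x_k)$, we consider the $k$-stage game

$$(G_k)\qquad V_1=\inf_{y\in F}f,\qquad V_j=\begin{cases}\sup_{x_j}V_{j-1}& j\text{ even},\\ \inf_{x_j}V_{j-1}& j\text{ odd},\end{cases}\qquad v=V_k .$$

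The vectors $x_j$ are unconstrained. Thus $x_k$ is played first, and the last move is an instance of $(P)$. The game is *finite* if every $V_j$ is real valued. It is *nondegenerate* if, when $F$ is replaced by $\Re^n$, each successive minimization is strictly convex and each maximization is strictly concave.

The *value problem* is to distinguish $v\le\gamma$ from $v\ge\gamma+\varepsilon$. The data, $\gamma$, and $\varepsilon>0$ are rational and written in binary. Complexity classes refer to this promise problem. We prove the following.

(i) If $F$ is bounded, the value problem for finite games is solvable in polynomial time, with $k$ part of the input.

(ii) Let $C\succ0$, $\beta>0$, and $\alpha=\infty$. For nondegenerate games the value problem is polynomial for $k\le4$, NP-complete for each fixed $k\ge5$, and PSPACE-complete when $k$ is part of the input. The lower bounds hold for $F=\{y:y^ty\ge1\}$.

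(iii) Both lower bounds hold for finite games with indefinite $C$ and a regular last move. The number of negative eigenvalues and the bounds $\beta\le\alpha$, not both infinite, may be fixed arbitrarily.

So either extension in [21] can destroy tractability in games, and it does so exactly when it makes $F$ unbounded. Statement (i) is close in spirit to [20], [15] and serves as the benchmark. To our knowledge, (ii) and (iii) are new.

Note that $\alpha=\infty$ is not a limiting case of (i). For example, the game

$$\sup_x\ \min_{1\le y^2\le\alpha}\ \{(y-2x)^2-x^2\}$$

has value $1$ if $\alpha=\infty$, and value $+\infty$ for every finite $\alpha\geq 1$.

In §2 we derive the dual program for bounded regions. In §3 we bring the games of (ii) to a standard form and describe their value functions by convex bodies. This description yields the lower bounds in §4, which are transferred to indefinite constraints in §5. The appendix contains the matching upper bounds for (ii).

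**1.1. Notations.** We write $M\succ0$ for positive definiteness and put $M[\xi]=\xi^tM\xi$. The Euclidean norm is $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and $e_i$ is the $i$th unit vector. Also, $a_+=\max\{a,0\}$, and conv denotes the convex hull.

We use the minimax theorem in the following form [1, Chap. 6]. Let $L(a,b)$ be continuous, convex in $a$ on a closed convex set, and concave in $b$ on a convex set. If $L(\cdot,b)$ has bounded level sets for some $b$, then $\inf_a\sup_bL=\sup_b\inf_aL$.

## 2. A dual program for bounded regions

If $F$ is bounded, we may assume $C\succ0$ and $0\le\beta\le\alpha<\infty$. For an affine subspace $Y$, a quadratic function $g$, and $\theta\in\Re$, let

$$K(Y)=\{(y,r):\ y\in Y,\ C[y]\le r,\ \beta\le r\le\alpha\},$$

$$\mathcal M(g,\theta,Y)=\min_{(y,r)\in K(Y)}\{g(y)+\theta(r-C[y])\}.$$

The set $K(Y)$ is compact and convex. The first lemma is the familiar eigenvalue shift; see, e.g., [9].

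**LEMMA 2.1.** *Let $\dim Y\ge1$ and $K(Y)\ne\emptyset$. Let $\bar\theta$ be the largest number for which $g(y)-\bar\theta C[y]$ is convex on $Y$. Then $\mathcal M(g,\theta,Y)=\min_{Y\cap F}g$ for all $\theta\ge\bar\theta$.*

*Proof.* For $\theta=\bar\theta$ the objective is affine along some direction parallel to $Y$. Moving $y$ one way or the other in this direction, we reach $C[y]=r$ without increasing the objective. Hence $\mathcal M(g,\bar\theta,Y)\ge\min_{Y\cap F}g$. On the other hand, $\mathcal M$ is nondecreasing in $\theta$, and the choice $r=C[y]$ shows that it never exceeds $\min_{Y\cap F}g$. □

**THEOREM 2.2.** *Let $F$ be bounded and $(G_k)$ finite. In polynomial time, with $k$ part of the input, one can find a rational quadratic function $g$, a rational affine subspace $Y$, and a real algebraic number $\theta$ such that*

$$v=\sup_{\lambda<\theta}\Big(\min\{\lambda\beta,\lambda\alpha\}+\min_{y\in Y}\{g(y)-\lambda C[y]\}\Big).\tag{2.1}$$

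*The function of $\lambda$ in (2.1) is concave, and $v\le\gamma$ can be decided in polynomial time.*

*Proof.* Let $w$ collect the variables $x_{j+1},\dots,x_k$. We construct $g_j,\theta_j,Y_j$ such that

$$V_j(w)=\mathcal M(g_j(\cdot,w),\theta_j,Y_j),\qquad g_j(y,w)-\theta_jC[y]\ \text{ is convex in }y\in Y_j.\tag{2.2}$$

For $j=1$, apply Lemma 2.1 with $g_1=f$, $Y_1=\Re^n$, and $\theta_1=\bar\theta$.

Let $j\ge2$, and let $H[x_j]$ be the part of $g_{j-1}$ that is quadratic in $x_j$. For fixed $w$ we have $V_{j-1}=H[x_j]+O(1+\|x_j\|)$. Finiteness therefore makes $H$ negative semidefinite for even $j$ and positive semidefinite for odd $j$. Split $x_j=(x',x'')$, where $x'$ corresponds to a maximal nonsingular principal submatrix of $H$. Optimizing $g_{j-1}$ over $x'$ leaves an expression

$$g_j(y,w)+(x'')^t(Ly+Mw+e),$$

which defines $g_j$.

*Case* (i): *$j$ is even.* By the minimax theorem, $\sup_{x_j}$ commutes with the minimum in (2.2). The supremum over $x''$ imposes $Ly+Mw+e=0$. This equation must be solvable in the bounded set $K(Y_{j-1})$ for every $w$, so $M=0$. Put $Y_j=\{y\in Y_{j-1}:Ly+e=0\}$ and $\theta_j=\theta_{j-1}$. Maximizing over $x'$ adds a positive semidefinite matrix to the Hessian in $y$, so (2.2) holds.

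*Case* (ii): *$j$ is odd.* The two infima commute, and finiteness forces $Ly+Mw+e$ to vanish on $K(Y_{j-1})$ for all $w$. Keep $Y_j=Y_{j-1}$ and $\theta_j=\theta_{j-1}$. If convexity has been lost, lower $\theta_j$ to the number $\bar\theta$ of Lemma 2.1. This number does not depend on $w$, and the change does not affect the minimum.

Finally, take $(g,\theta,Y)=(g_k,\theta_k,Y_k)$. Then

$$v=\min_{y\in Y,\ \beta\le r\le\alpha}\ \sup_{\lambda<\theta}\ \{g(y)+\lambda(r-C[y])\},$$

and the minimax theorem gives (2.1). Concavity holds because a minimum of affine functions is concave.

The coefficients of $g_j$, $L$, and $e$ come from Schur complements in the coefficient matrix of $f$. They are quotients of minors and so have polynomial length. The number $\theta$ is an eigenvalue of one of $k$ rational pencils of polynomial length. The function in (2.1) is rational on each side of $\lambda=0$. Hence $v\le\gamma$ is a question about the signs of univariate polynomials, which can be decided in polynomial time [4, Chap. 10]. □

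## 3. Dual bodies ($C\succ0$, $\alpha=\infty$)

After scaling $C$, we have $F=\{y:C[y]\ge1\}$. In this section the game is nondegenerate.

**3.1. The standard form.** Complete squares in the order $y,x_2,\dots,x_k$, translating each $x_j$ by an affine function of the moves played before it. This gives, in polynomial time,

$$f=f^0+B\Big[y-c-\sum_jM_jx_j\Big]-\sum_j(-1)^jR_j[x_j],\qquad B\succ0,\quad R_j\succ0.$$

The constant $f^0$ is the value of the unconstrained game, and we take it to be $0$. Put $E_j=M_jR_j^{-1/2}$. The matrices $A_j=E_jE_j^t$ are rational. Then $v=\Phi_k(c)$, where

$$\Phi_1(c)=\min_{C[y]\ge1}B[y-c],\qquad
\Phi_j(c)=\begin{cases}\sup_x\{\Phi_{j-1}(c+E_jx)-\|x\|^2\}& j\text{ even},\\ \inf_x\{\Phi_{j-1}(c+E_jx)+\|x\|^2\}& j\text{ odd}.\end{cases}\tag{3.1}$$

Conversely, any $B\succ0$, $c$, and $E_j$ define a nondegenerate game. A stage with $E_j=0$ is called *idle*.

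The operations in (3.1) are anisotropic versions of the convolutions of Lasry and Lions [14]. The function $\Phi_1$ is nonnegative, bounded, and Lipschitz. Every $\Phi_j$ inherits these properties with the same constants. In particular, the game is finite and all extrema in (3.1) are attained.

**3.2. The value functions.** By a *body* we mean a compact convex set of pairs $(\xi,\tau)\in\Re^n\times\Re$ that has $0$ in its interior and is invariant under $\xi\mapsto-\xi$ and under $\tau\mapsto-\tau$. For a set $T$ of such pairs, let

$$\Psi_T(c)=\inf\Big\{\frac{(1-c^t\xi)_+^2}{\tau^2}:\ (\xi,\tau)\in T,\ \tau\ne0\Big\}.$$

Suppose that $T$ is symmetric in $\tau$ and that its points with $\tau\neq0$ are dense in it. Then, for $s>0$,

$$\Psi_T(c)\ge s^2\iff c^t\xi+s\tau\le1\ \text{ for all }(\xi,\tau)\in T.\tag{3.2}$$

Consequently $\Psi_T=\Psi_{\operatorname{conv}T}$.

Let $\theta=\max_{\xi\ne0}B^{-1}[\xi]/C^{-1}[\xi]$, and define

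$$S_1=\{(\xi,\tau):\ C^{-1}[\xi]\le1,\ \ \tau^2\le B^{-1}[\xi]+\theta(1-C^{-1}[\xi])\}.\tag{3.3}$$

For even $j$, let

$$S_j=\Big\{(\xi,\tau):\ \big(\xi,\sqrt{\tau^2+A_j[\xi]}\big)\in S_{j-1}\Big\}.\tag{3.4}$$

For odd $j\ge3$, let

$$S_j=\operatorname{conv}T_j,\qquad T_j=\Big\{\big(\xi,\pm\sqrt{\tau^2+A_j[\xi]}\big):\ (\xi,\tau)\in S_{j-1}\Big\}.\tag{3.5}$$

**THEOREM 3.1.** *Each $S_j$ is a body, and $\Phi_j=\Psi_{S_j}$. For odd $j\geq 3$ we also have $\Phi_j=\Psi_{T_j}$.*

*Proof.* We use induction on $j$.

*Case* (i): $j=1$. The set $F$ is the union of the halfspaces $\xi^ty\ge1$ with $0<C^{-1}[\xi]\le1$. The minimum of $B[y-c]$ over such a halfspace is $(1-c^t\xi)_+^2/B^{-1}[\xi]$. Thus $\Phi_1=\Psi_{T_1}$, where

$$T_1=\{(\xi,\pm B^{-1}[\xi]^{1/2}):\ C^{-1}[\xi]\le1\}.$$

The matrix $\theta C^{-1}-B^{-1}$ is positive semidefinite and singular. Hence $S_1$ is a body containing $T_1$. Move any point of $S_1$ in both directions along a null vector of this matrix until $C^{-1}[\xi]=1$. The second inequality in (3.3) is unaffected, so both endpoints satisfy $\tau^2\le B^{-1}[\xi]$ and lie in $\operatorname{conv}T_1$. Therefore $S_1=\operatorname{conv}T_1$. (Compare [23].)

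*Case* (ii): *$j\geq 3$ is odd.* For $\tau\ne0$,

$$\inf_x\Big\{\frac{(1-c^t\xi-\xi^tE_jx)_+^2}{\tau^2}+\|x\|^2\Big\}=\frac{(1-c^t\xi)_+^2}{\tau^2+A_j[\xi]}.$$

The points of $T_j$ that arise from $\tau\ne0$ are dense in $T_j$. Exchanging the two infima in (3.1) therefore gives $\Phi_j=\Psi_{T_j}=\Psi_{S_j}$. The set $S_j$ is compact, has the required symmetries, and contains $S_{j-1}$. So it is a body.

*Case* (iii): *$j$ is even.* Consider the solid of revolution

$$\hat S=\{(\xi,\omega,\tau):\ (\xi,\|(\omega,\tau)\|)\in S_{j-1}\},$$

where $\omega$ has the dimension of $x_j$. It is compact and convex, with $0$ in its interior. By (3.4), $S_j$ is its section by the subspace $\omega=E_j^t\xi$. Hence $S_j$ is a body.

Let $s>0$. By the Hahn–Banach theorem, $c^t\xi+s\tau\le1$ holds on $S_j$ if and only if this functional has an extension that is at most $1$ on $\hat S$. The extensions are the functionals

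$$(c+E_jx)^t\xi-x^t\omega+s\tau .$$

Such a functional is at most $1$ on $\hat S$ exactly when

$$(c+E_jx)^t\xi+\sqrt{\|x\|^2+s^2}\;\tau\le1\quad\text{on }S_{j-1}.$$

By (3.2) and the induction hypothesis, this says that $\Phi_{j-1}(c+E_jx)\ge\|x\|^2+s^2$. Thus $\Psi_{S_j}(c)\ge s^2$ if and only if $\Phi_j(c)\ge s^2$. Both functions are nonnegative, so they coincide. □

**COROLLARY 3.2.** *For every $j$, the set where $\Phi_j>0$ is convex, and $\sqrt{\Phi_j}$ is concave on it.*

*Proof.* By (3.2), the set $\{(c,s):0<s\le\sqrt{\Phi_j(c)}\}$ is an intersection of halfspaces. □

*Example* 3.1. Let $j$ be even, $S_{j-1}=\Pi\times[-1,1]$, and $E_j=E_{j+1}=a\in\Re^n$. Then $S_j$ is given by $\xi\in\Pi$ and $\tau^2\le1-(a^t\xi)^2$, and

$$S_{j+1}=\{\xi\in\Pi:\ |a^t\xi|\le1\}\times[-1,1].$$

So two unconstrained moves add one two-sided linear constraint to the dual body.

*Remark* 1. In §4 we always have $B=b_0C$ and $C=W^{-2}$, with $b_0>0$ rational and $W$ rational and diagonal. The substitution $y=Wy'$ turns the constraint into $\|y'\|\ge1$ and $B$ into $b_0I$.

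## 4. Lower bounds

**4.1. Five stages.** We choose the first three stages so that the cone over one face of $S_3$ projects onto a close approximation of the cone over an $\ell_1$ ball. The remaining two stages maximize an indefinite quadratic form near that face.

Let $m\ge2$ and $h=1/(5m^2)$, and let $D=\operatorname{diag}(d_1,\dots,d_m)$ with $d_i=ih$. For $\xi=(\eta_1,\eta_2,u)\in\Re^{2+m}$, put

$$a=\frac{\eta_1+\eta_2}2,\qquad b=\frac{\eta_1-\eta_2}2,\qquad w=\frac45u,\qquad \ell=1-\frac35a,$$

$$q_1=\eta_1^2+\|(I+D)u\|^2,\qquad q_2=\eta_2^2+\|(I-D)u\|^2,\qquad q_3=b^2+\|w\|^2.$$

**LEMMA 4.1.** 1. *If $q_1\le1$ and $q_2\le1$, then $\ell\ge2/5$ and*

$$q_3+\frac4{25}(1-q_2)+\frac{h^2}{m^2}\big(\|w\|_1-\|w\|\big)^2\le\ell^2.\tag{4.1}$$

2. *Let $\sigma_i=(1-25d_i^2/9)^{1/2}$ and $\ell_i=16/(25(1-d_i^2))$. For each $i$ there is a point $\xi^i$ at which*

$$q_1=q_2=1,\qquad \ell=\ell_i,\qquad q_3=\ell_i^2,\qquad w=\sigma_i\ell_ie_i .$$

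*Proof.* In Part 1 we have $|\eta_1|,|\eta_2|\le1$, so $\ell\ge2/5$. Put

$$U=(1-\eta_1)(1-\eta_2),\qquad V=(1+\eta_1)(1+\eta_2),\qquad g_i=1-\eta_i^2 .$$

These numbers are nonnegative, and $UV=g_1g_2$. Since $\ell=\frac45(1-a)+\frac15(1+a)$, expansion gives

$$\ell^2-b^2=\frac{16U+V+4(g_1+g_2)}{25}\ \ge\ \frac4{25}\big(\sqrt{g_1}+\sqrt{g_2}\big)^2.$$

Let $p=(I+D)u$ and $r=(I-D)u$. Then $g_1\ge\|p\|^2$ and $g_2=\|r\|^2+(1-q_2)$. Hence

$$\ell^2-b^2\ge\frac4{25}\Big((\|p\|+\|r\|)^2+1-q_2\Big).\tag{4.2}$$

This proves (4.1) if $u=0$, so let $u\neq 0$. From $p+r=2u$ we get $\|p\|\|r\|+p^tr\le2\|u\|^2$. Using Lagrange's identity and then the Cauchy–Schwarz inequality,

$$\begin{aligned}(\|p\|+\|r\|)^2-4\|u\|^2&=2(\|p\|\|r\|-p^tr)\ \ge\ \frac{\|p\|^2\|r\|^2-(p^tr)^2}{\|u\|^2}\\
&=\frac{4}{\|u\|^2}\sum_{i<j}(d_i-d_j)^2u_i^2u_j^2\ \ge\ \frac{4h^2}{m^2\|u\|^2}\Big(\sum_{i<j}|u_iu_j|\Big)^2 .\end{aligned}$$

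Moreover,

$$2\sum_{i<j}|u_iu_j|=\|u\|_1^2-\|u\|^2\ge2\|u\|(\|u\|_1-\|u\|).$$

Substituting these bounds in (4.2) yields (4.1).

For Part 2, take

$$a=\tfrac{15}{16}\sigma_i^2\ell_i,\qquad b=-\tfrac53d_i\ell_i,\qquad u=\tfrac54\sigma_i\ell_ie_i .$$

Then $ab+d_i\|u\|^2=0$, so

$$q_1=q_2=a^2+b^2+(1+d_i^2)\|u\|^2=\tfrac{625}{256}(1-d_i^2)^2\ell_i^2=1.$$

Also $\ell=1-\frac9{16}\sigma_i^2\ell_i=\ell_i$ and $q_3=(\frac{25}9d_i^2+\sigma_i^2)\ell_i^2=\ell_i^2$. □

**THEOREM 4.2.** *The value problem is NP-hard for nondegenerate five-stage games with $F=\{y:y^ty\ge1\}$. This remains true when $1/\varepsilon$ and the numerators and denominators of the data are polynomially bounded in the dimension.*

*Proof.* Take a graph on $m$ vertices, with edge set $\mathcal E$, adjacency matrix $G$, and clique number $\omega$. Put $\vartheta=1-1/\omega$. The theorem of Motzkin and Straus [17] states that $\vartheta$ is the maximum of $G[w]$ over the standard simplex. Hence $G[w]\le\vartheta\|w\|_1^2$ for all $w$.

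Let $\nu=1/(16m^4)$ and $\rho=\nu/(6m)$. Define a game in standard form by

$$C^{-1}[\xi]=q_1+\rho^2\eta_2^2,\qquad B=\tfrac{25}4C,\qquad c^t\xi=\tfrac35a,\qquad A_2[\xi]=\tfrac4{25}q_2,\qquad A_3[\xi]=q_3,$$

$$A_4[\xi]=\nu^2\sum_{ij\in\mathcal E}(w_i-w_j)^2,\qquad A_5[\xi]=\nu^2\sum_{ij\in\mathcal E}(w_i+w_j)^2 .$$

Each $A_j[\xi]$ is an explicit sum of squares of rational linear forms, and these forms are the columns of $E_j$. Remark 1 applies.

By (3.3) and (3.4),

$$S_2=\{(\xi,\tau):\ q_1+\rho^2\eta_2^2\le1,\ \ \tau^2\le\tfrac4{25}(1-q_2)\}.$$

Since $A_5[\xi]-A_4[\xi]=2\nu^2G[w]$ and $\ell\ge2/5$ on $S_3$, Theorem 3.1 gives

$$\frac1v=\max\Big\{\frac{\tau^2+2\nu^2G[w]}{\ell^2}:\ (\xi,\tau)\in S_3,\ \ \tau^2\ge A_4[\xi]\Big\}.\tag{4.3}$$

We claim that

$$1+2\nu^2\Big(\vartheta-\frac1{4m^2}\Big)\ \le\ \frac1v\ \le\ 1+2\nu^2\Big(\vartheta+\frac1{4m^2}\Big).\tag{4.4}$$

First consider the upper bound. On $T_3$ we have $\tau^2\le q_3+\frac4{25}(1-q_2)$. By (4.1), it follows that $\|w\|\le\ell$ and

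$$\Big(\tau^2+\frac{h^2}{m^2}(\|w\|_1-\ell)_+^2\Big)^{1/2}\le\ell .$$

This inequality defines a convex set, so it holds on $S_3$. With $e=(\|w\|_1/\ell-1)_+$, the quotient in (4.3) is therefore at most

$$1-\frac{h^2}{m^2}e^2+2\nu^2\vartheta(1+e)^2 .$$

Now $(1+e)^2\le1+1/(4m^2)+5m^2e^2$ and $10m^2\nu^2\le h^2/m^2$. This gives the upper bound.

For the lower bound, let $K$ be a largest clique. Let $(\xi,\tau)$ be the convex combination of the points $(\xi^i,\ell_i)$, $i\in K$, with weights proportional to $1/\ell_i$. Then $\tau=\ell(\xi)\ge16/25$. Also $w_i=\sigma_i\tau/\omega$ for $i\in K$, and $w_i=0$ otherwise. Since $\sigma_i^2\ge1-1/(9m^2)$,

$$G[w]\ge\Big(\vartheta-\frac1{9m^2}\Big)\tau^2,\qquad A_4[\xi]\le\nu^2m^2\tau^2\le\tau^2 .$$

Let $s=1/(1+\rho^2)$. Then $(s\xi^i,0)\in S_2$, so $s(\xi^i,\ell_i)\in T_3$. Hence $s(\xi,\tau)$ is feasible in (4.3). As $\ell(s\xi)=s(\tau+\rho^2)\le s\tau(1+2\rho^2)$, we obtain

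$$\frac1v\ge\frac{1+2\nu^2(\vartheta-1/(9m^2))}{(1+2\rho^2)^2}\ge1+2\nu^2\Big(\vartheta-\frac1{9m^2}\Big)-8\rho^2=1+2\nu^2\Big(\vartheta-\frac2{9m^2}\Big).$$

This proves (4.4).

Given an integer $r$ with $2\le r\le m$, define $\gamma$ by

$$1/\gamma=1+2\nu^2\big(1-1/r-1/(4m^2)\big).$$

If $\omega\ge r$, then $v\le\gamma$. If $\omega<r$, then $\vartheta\le1-1/r-1/m^2$. In that case $1/v\le1/\gamma-\nu^2/m^2$, and so $v\ge\gamma+\nu^2/(2m^2)$. Thus the clique problem reduces to the value problem with $\varepsilon=2^{-9}m^{-10}$. □

*Remark* 2. In [21], a feasible dual multiplier certifies a lower bound on the optimal value, and (2.1) does the same for games with bounded $F$. For the five-stage games above, no polynomially checkable dual certificate of polynomial length can be accurate to within $\varepsilon$, unless NP = coNP.

**4.2. Arbitrarily many stages.** Here we use (3.5) to convexify one Boolean variable at a time, in the manner of Balas [2]. Between these steps, (3.4) imposes the universal quantifiers.

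**THEOREM 4.3.** *With $k$ part of the input, the value problem is PSPACE-hard for nondegenerate games with $F=\{y:y^ty\ge1\}$.*

*Proof.* Deciding a quantified 3-CNF formula is PSPACE-complete [18]. Let its variables be $z_2,\dots,z_n\in\{\pm1\}$, with $1$ meaning true and with three distinct variables in each clause. Add an outermost existential variable $z_1$.

To a clause with literals $l_1,l_2,l_3$, viewed as signed coordinates of $\xi\in\Re^n$, assign the form $a^t\xi=(l_1+l_2+l_3-\xi_1)/2$. Let $\Pi$ be the set of $\xi\in[-1,1]^n$ with $|a^t\xi|\le1$ for all clauses. For a sign vector $z$ with $z_1=1$, we have $|a^tz|\le1$ if the clause holds and $|a^tz|=2$ otherwise. Since $\Pi=-\Pi$, the formula is equivalent to

$$Q_1z_1\cdots Q_nz_n\quad(z\in\Pi).\tag{4.5}$$

Call $z\in\{\pm1\}^i$ *true* if (4.5) holds when the first $i$ variables are fixed to $z$ and their quantifiers are removed.

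Take $B=C=n^2I$ and $c=0$. Remark 1 applies, and $S_1=\{\|\xi\|\le n\}\times[-1,1]$. Applying Example 3.1 once for each coordinate and each clause, and then an idle even stage, produces the body $S^{(n)}=\Pi\times[-1,1]$.

For $i=n,\dots,1$, obtain $S^{(i-1)}$ from $S^{(i)}$ by two further stages. The first is odd and has $E=e_i$. The second is even; it has $E=e_i$ if $Q_i=\forall$ and is idle if $Q_i=\exists$.

Put $h_i=n+1-i$. By (3.4) and (3.5), all points of $S^{(i)}$ satisfy $\xi\in\Pi$ and $\tau^2\le h_i$. For $z\in\{\pm1\}^i$, let $\Lambda_z(\xi)=\sum_{l\le i}(1-z_l\xi_l)$, which is nonnegative on $\Pi$. We prove two statements by downward induction on $i$.

(a) If $z$ is true, then $S^{(i)}$ contains a point $(\xi,\sqrt{h_i})$ with $\xi_l=z_l$ for all $l\le i$.

(b) If $z$ is false, then $\tau^2\le h_i+\Lambda_z(\xi)-4^{i-n}$ on $S^{(i)}$.

For $i=n$, (a) is clear. If $z\notin\Pi$ and $\xi\in\Pi$, a violated clause gives $\Lambda_z(\xi)=\|z-\xi\|_1\ge1$, which is (b).

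Now let $z\in\{\pm1\}^{i-1}$, and let $S'$ be the body after the odd stage.

If $(z,b)$ is true, where $b=\pm1$, then $S'$ contains a point $(\xi,\sqrt{h_{i-1}})$ whose first $i$ coordinates are $(z,b)$. This gives (a) when $Q_i=\exists$. When $Q_i=\forall$ and $z$ is true, both signs $b$ occur. The midpoint of the two points has $\xi_i=0$, so it survives the even stage. This again gives (a).

Suppose next that $(z,b)$ is false. Put $\delta=4^{i-n}$ and $e=1-b\xi_i\in[0,2]$. On $S^{(i)}$,

$$h_i-\tau^2+\Lambda_z\ \ge\ (\delta-e)_+\ \ge\ \tfrac12(\delta-e)(2-e).$$

Adding $1-\xi_i^2=e(2-e)$ gives

$$h_{i-1}-(\tau^2+\xi_i^2)+\Lambda_z\ge\tfrac\delta2(2-e).$$

So the set (3.5) that generates $S'$ satisfies

$$\tau^2\le h_{i-1}+\Lambda_z(\xi)-\tfrac\delta2(1+b\xi_i).\tag{4.6}$$

This inequality is convex, so it holds on $S'$.

If $Q_i=\exists$ and $z$ is false, then (4.6) holds for both signs $b$, and averaging gives (b). If $Q_i=\forall$ and $z$ is false, then (4.6) holds for some $b$, and the even stage subtracts $\xi_i^2$ from its right-hand side. Since

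$$\tfrac\delta2(1+b\xi_i)+\xi_i^2\ge\tfrac\delta2-\tfrac{\delta^2}{16}\ge\tfrac\delta4,$$

we again obtain (b).

By Theorem 3.1, $1/v$ is the maximum of $\tau^2$ on $S^{(0)}$. Hence $v=1/(n+1)$ if (4.5) is true, and $v\ge1/(n+1-4^{-n})$ if it is false. □

## 5. Indefinite constraints

Fix $q\ge1$ and bounds $\beta\le\alpha$, each rational or infinite. Suppose that at least one bound is finite, and call it $\delta$. Let $C=\operatorname{diag}(I_{n+1},-I_q)$. We show that this region $F$ can imitate the exterior of the unit ball in $\Re^n$.

**LEMMA 5.1.** *There is an explicit rational quadratic function $\hat f(y,\pi,c)$, with $\pi\in\Re^{1+q}$ and $c\in\Re^n$, such that minimizing $\hat f$ over $y\in F$ is a regular instance of $(P)$ and*

$$\sup_\pi\ \min_{y\in F}\ \hat f(y,\pi,c)=(1-\|c\|)_+^2 .$$

*Proof.* Write $y=(u,a,b)\in\Re^n\times\Re\times\Re^q$ and $g(y)=C[y]-\delta$. Let $\bar a=\delta/2$ and $\bar b=(1-\delta/2)e_1$, so that $g(u,\bar a,\bar b)=\|u\|^2-1$. Put

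$$f_0=\|u-c\|^2+(a-\bar a)^2+\pi^t\big((a,b)-(\bar a,\bar b)\big).$$

The function $g$ does not change sign on $F$. Let $\hat f=f_0\pm g$, with the sign chosen so that $\hat f=f_0+|g|$ on $F$.

The function $f_0-\lambda g$ is convex in $y$ exactly for $0\le\lambda\le1$, and it is strictly convex for $0<\lambda<1$. Hence the regular case holds, and $f_0$ attains its minimum on $\{g=0\}$.

Since $g$ takes both signs and has a nonzero Hessian, a theorem of Moré [16, Thm. 3.2] provides a multiplier $\lambda$ for which $f_0-\lambda g$ is convex and stationary at that minimizer. (See also [21, Thm. 2.1].) Therefore

$$\min_{g=0}f_0=\max_{0\le\lambda\le1}\ \inf_y\ (f_0-\lambda g).$$

This number equals $\min_F\hat f$, because $\{g=0\}\subset F$ and $\hat f\ge f_0-\lambda g$ on $F$ for $0\le\lambda\le1$.

For fixed $\lambda\in[0,1]$, the function $f_0-\lambda g$ is the sum of a function of $u$ and a convex function of $(a,b)$. Taking the supremum over $\pi$ of its infimum therefore sets $(a,b)=(\bar a,\bar b)$. We are left with

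$$\max_{0\le\lambda\le1}\ \inf_u\ \{\|u-c\|^2+\lambda(1-\|u\|^2)\}=(1-\|c\|)_+^2,$$

where the maximum is attained at $\lambda=(1-\|c\|)_+$. □

**THEOREM 5.2.** *Fix $q\ge0$ and bounds $\beta\le\alpha$, each rational or infinite. Consider the finite games in which $C$ is nonsingular with exactly $q$ negative eigenvalues, and assume that $\emptyset\ne F\ne\Re^n$ for $n>q$.*

1. *If $q=0$ and $\alpha<\infty$, the value problem is solvable in polynomial time, with $k$ part of the input.*
2. *In every other case it is NP-hard for each fixed $k\ge5$, and PSPACE-hard with $k$ part of the input. This holds even if the last move is a regular instance of $(P)$.*

*Proof.* Part 1 is Theorem 2.2.

If $q=0$ and $\alpha=\infty$, then $\beta>0$. Use the games of §4 with $C=\beta I$, adding idle stages if $k>5$.

Let $q\ge1$. By Remark 1, the games of §4 can be written so that $\Phi_1(c)=b_0(1-\|c\|)_+^2$. Replace their last move by the one in Lemma 5.1, with objective $b_0\hat f$, and let the maximizer choose $\pi$ together with $x_2$. The new $V_1$ is finite. The number of stages and the functions $V_2,\dots,V_k$ are unchanged. □

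*Remark* 3. The choice $q=1$ and $\alpha=\beta\in\{-1,0,1\}$ covers both unit hyperboloids and the light cone of Minkowski space. For indefinite $C$ we prove only lower bounds. We do not claim that five is the least number of stages at which hardness appears there.

## 6. Appendix

We now prove the upper bounds in statement (ii) of §1. The assumptions and notation are those of §3. Let

$$N_j(c,s)=\max\{c^t\xi+s\tau:\ (\xi,\tau)\in S_j\}.$$

This is a norm, and its dual norm $N_j^*$ has unit ball $S_j$.

An even stage shrinks the body and reduces its inradius by a factor of at most $(1+\|A_j\|)^{1/2}$. An odd stage enlarges the body and increases its circumradius by at most the same factor. So we can compute a rational $r>0$ of polynomial length such that every $S_j$ lies between the balls about $0$ of radii $r$ and $1/r$.

Since $\Phi_k\ge0$, we may assume $\gamma\ge0$.

**LEMMA 6.1.** *One can compute rationals $s,\delta>0$ in polynomial time such that*

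$$v\le\gamma\ \Rightarrow\ N_k(c,s)>1+\delta,\qquad v\ge\gamma+\varepsilon\ \Rightarrow\ N_k(c,s)\le1 .$$

*Proof.* Choose $s$ with $\gamma+\varepsilon/2\le s^2\le\gamma+\varepsilon$. The second implication follows from (3.2).

The number $\Lambda=2\|B\|\,\|C^{-1}\|^{1/2}$ is a Lipschitz constant for $\Phi_1$, and hence for $\Phi_k$. Choose $\delta$ with $\delta(\Lambda\|c\|+2s^2)<\varepsilon/2$. If $v\le\gamma$, then $\Phi_k(c/(1+\delta))<s^2/(1+\delta)^2$. Now (3.2) gives the first implication. □

We need two known results.

- For fixed $p$, real solvability of $p$ weak inequalities of degree at most two with rational coefficients can be decided in polynomial time. This follows from [11] after adding squared slack variables; see also [3].
- Suppose that the unit ball of a norm lies between balls of given radii $r$ and $1/r$. Suppose also that the norm can be evaluated to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$. Then so can its dual norm. This is a consequence of the ellipsoid method [12, §4.3]; see also [10].

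**THEOREM 6.2.** *Let $C\succ0$ and $\alpha=\infty$. For nondegenerate games with $k\le4$, the value problem is solvable in polynomial time.*

*Proof.* Adding idle stages, we may assume $k=4$. Introduce $\zeta\in\Re^n$ and put

$$\phi=B^{-1}[\xi]+B^{-1}[\zeta]-A_2[\xi].$$

The maximum of $B^{-1}[\zeta]$ subject to $C^{-1}[\zeta]\le1-C^{-1}[\xi]$ is $\theta(1-C^{-1}[\xi])$. Hence, by (3.3)–(3.5), $N_3(c',s')$ is the maximum of $(c')^t\xi+s'\tau$ subject to

$$C^{-1}[\xi]+C^{-1}[\zeta]\le1,\qquad \phi\ge0,\qquad \tau^2\le\phi+A_3[\xi].$$

The first result above and bisection evaluate $N_3$ to any accuracy. The second result then evaluates $N_3^*$. By (3.4),

$$N_4^*(\xi,\tau)=N_3^*\big(\xi,\sqrt{\tau^2+A_4[\xi]}\big),$$

so $N_4^*$ can be evaluated too. Applying the second result again evaluates $N_4$. By Lemma 6.1, it suffices to find $N_4(c,s)$ to accuracy $\delta/3$. □

**THEOREM 6.3.** *Let $C\succ0$ and $\alpha=\infty$. For nondegenerate games, the value problem is NP-complete for each fixed $k\ge5$. It is PSPACE-complete when $k$ is part of the input.*

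*Proof.* Hardness follows from §4, with idle stages added when $k>5$. For membership, take $s,\delta$ from Lemma 6.1 and put

$$\kappa=\frac{\delta}{(2k+2)(1+\delta)},\qquad t_j=1-2j\kappa .$$

Choose a rational mesh $\eta>0$ of polynomial length with $2\eta\sqrt{(n+1)(1+\|A_j\|)}\le\kappa r$ for all $j$. We define recursively when a point $(\xi,\tau)$ of the grid $\eta\mathbb Z^{n+1}$ is *certified at level $j$*.

- For $j=1$, it must lie in $S_1$. This can be checked exactly, since comparing $\theta$ with a rational number is a definiteness test.
- For even $j$, some point $(\xi,\sigma)$ certified at level $j-1$ must satisfy $\sigma^2\ge\tau^2+A_j[\xi]$.
- For odd $j\geq 3$, it must lie in the convex hull of at most $n+2$ *admissible* grid points. Here $(\xi',\tau')$ is admissible if $(\tau')^2\le\sigma^2+A_j[\xi']$ for some $(\xi',\sigma)$ certified at level $j-1$.

Points certified at level $j$ lie in $S_j$, and so have polynomial length. Conversely, we show by induction that every grid point of $t_jS_j$ is certified at level $j$. This is clear for $j=1$.

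For even $j$, round $\sqrt{\tau^2+A_j[\xi]}$ up to the grid. The resulting point $(\xi,\sigma)$ lies in $t_{j-1}S_{j-1}$, so it is certified.

For odd $j$, each point of $(t_j+\kappa)T_j$ arises from a point of $(t_j+\kappa)S_{j-1}$. Round the latter to a grid point, which lies in $t_{j-1}S_{j-1}$. Apply the map in (3.5), and round the last coordinate toward zero. The result is an admissible point within distance $\kappa r$ of the original point. Thus the convex hull $H$ of the admissible points satisfies

$$(t_j+\kappa)S_j\subset H+\kappa S_j .$$

Comparing support functions gives $t_jS_j\subset H$, and Carathéodory's theorem completes the induction.

Now let $p\in S_k$ attain $N_k(c,s)$, and round $(t_k-\kappa)p$ to the grid. The resulting point is certified at level $k$ and satisfies

$$c^t\xi+s\tau\ \ge\ (t_k-2\kappa)N_k(c,s)=\frac{N_k(c,s)}{1+\delta}.$$

By Lemma 6.1, a certified point with $c^t\xi+s\tau>1$ exists if $v\le\gamma$. No such point exists if $v\ge\gamma+\varepsilon$.

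A certificate is a tree of depth $k$ with branching at most $n+2$, and each node can be checked in polynomial time. For fixed $k$ the tree has polynomial size, so the problem is in NP. In general the tree can be guessed and checked depth first in polynomial space. By Savitch's theorem [18], the problem is in PSPACE. □
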